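\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\hP}{\hat{\mathbf{P}}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Singular values in the operator form\\ of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Markov chain whose transition density is bounded away from zero and infinity, the distribution function of a normalized sum, viewed as an operator linking the initial and the final state, tends to an operator of rank one. We find the asymptotics of the singular values that vanish in the limit. Under a non-degeneracy condition the $k$-th of them is asymptotic to an explicit multiple of $n^{-k}$, provided the summands have $2k$ moments and are lattice or satisfy a weak Cram\'er condition with a suitable exponent. For $k=1$ no arithmetic condition is needed. For almost every chain and function on $d\ge3$ states the formula holds locally uniformly for $k<(d+1)/2$, and fails to do so for the next $k$.
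\end{abstract}

\section{Introduction}

Let $\xi_0,\xi_1,\dots$ be a Markov chain on a measurable space $\mathbb S$, with transition kernel $P(x,\mathrm dy)$ and stationary law $\mu$. Throughout the paper we assume

\smallskip\noindent
Condition $(\Psi)$: {\it $P(x,\mathrm dy)=p(x,y)\mu(\mathrm dy)$, where $\alpha\le p(x,y)\le\beta$ for some $0<\alpha<1<\beta<\infty$.}
\smallskip

\noindent
Fix a real function $f$ with $\mu(f)=0$ and $0<\mu(f^2)<\infty$, and put
\[
S_n=f(\xi_1)+\dots+f(\xi_n),\qquad
\sigma^2=\mu(f^2)+2\sum_{n\ge1}\E_\mu[f(\xi_0)f(\xi_n)].
\]
Then $\sigma>0$ (see the remark after Lemma \ref{lblock}). We study the operators
\[
(\bK_{n,z}g)(x)=\E_x\big[I_{[S_n<z\sigma\sqrt n]}\,g(\xi_n)\big],\qquad z\in\mathbb R .
\]

Using the spectral method of Nagaev (1957) and (1961), Szewczak (2008) expanded $\bK_{n,z}$ in powers of $n^{-1/2}$ as an operator on $L^\infty$. He assumed moment and Cram\'er conditions together with $(\Psi)$, which he states in an equivalent form relative to the initial law. The leading term is $\Phi(z)\bPi$, where $\Phi$ is the standard normal distribution function and $\bPi g=\mu(g)$. It has rank one, which means that $\xi_0$ and $\xi_n$ are asymptotically independent given $S_n<z\sigma\sqrt n$.

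We ask what becomes of the rest of the operator. By $(\Psi)$ it is a Hilbert--Schmidt operator on $L^2(\mu)$. Let
\[
s_0(n,z)\ge s_1(n,z)\ge s_2(n,z)\ge\dots
\]
be its singular values, so that $s_k$ is the distance from $\bK_{n,z}$ to the operators of rank at most $k$. Without the indicator, all $s_k$ with $k\ge1$ would be exponentially small. With it, we show that in the non-degenerate case, under the moment and arithmetic conditions of Theorem \ref{t1}, $s_k$ has exact order $n^{-k}$. Its dependence on $z$ is the same for all such chains.

One might try to read $s_k$ off an Edgeworth expansion. The theory of these expansions has grown considerably; see Herv\'e and P\`ene (2010), Fernando and Liverani (2021), Dolgopyat and Hafouta (2023) and Hafouta, Pathirana and Williams (2026). For a remainder $o(n^{-k})$, Theorem 2.1 of Fernando and Liverani (2021) asks in our setting for $2k+2$ moments and for decay of the characteristic operator at frequencies beyond $n^{k-1/2}$. We need $2k$ moments and frequencies beyond $n^{k-3/2}$. In particular we obtain $s_1$ with an error $o(1/n)$ from a finite variance alone, when the central limit theorem comes with no rate.

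The arithmetic condition cannot be dropped. For typical independent summands with $d$ atoms, Dolgopyat and Fernando (2023) showed that resonant frequencies stop the Edgeworth series at the order $n^{-(d-1)/2}$. We show that for typical chains with $d$ states the same resonances stop the sequence of orders $n^{-k}$ at $n^{-(d+1)/2}$.

We know of no earlier study of the singular values of $\bK_{n,z}$. The closest results concern the flat limit of kernel matrices. There Barthelm\'e and Usevich (2021) found eigenvalues of successive orders, whose constants are ratios of Gram and Wronskian determinants; see also Usevich and Barthelm\'e (2024). We borrow their idea of rescaling in a Gram--Schmidt basis. The difficulty here is to show that the rescaled operators converge, since rescaling magnifies errors by powers of $n$.

Section 2 contains the statements. In Section 3 we estimate the characteristic operator and prove the rescaled limit theorem. The main results are derived in Section 4.

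\section{The main results}

We write $\|\cdot\|$ for the norm of $L^2=L^2(\mu)$ and for the operator norm. Put $\ip{g}{g'}=\mu(gg')$, without conjugation, and $(v\otimes w)g=\ip wg v$. Let $\bP$ be the transition operator and $\bP^*$ its adjoint. For small $\theta$ the characteristic operator $\hP(\theta)g=\bP(e^{\ii\theta f}g)$ has a simple eigenvalue $\lambda(\theta)$ close to $1$. Write its eigenprojection as $r(\theta)\otimes l(\theta)$, with $\mu(r(\theta))=1$. If $\mu(f^{2m})<\infty$, then by Lemma \ref{lspec} below we have in $L^2$
\begin{equation}\label{etaylor}
r(\theta)=\sum_{a=0}^m(\ii\theta)^a r_a+o(|\theta|^m),\qquad
l(\theta)=\sum_{a=0}^m(\ii\theta)^a l_a+o(|\theta|^m).
\end{equation}
The coefficients are real functions, and
\begin{equation}\label{efirst}
r_0=l_0=1,\qquad r_1=\sum_{j\ge1}\bP^jf,\qquad l_1=\sum_{j\ge0}\bP^{*j}f .
\end{equation}
Put $\rho_0=\tau_0=1$ and
\[
\rho_a=\operatorname{dist}\big(r_a,\operatorname{span}(r_0,\dots,r_{a-1})\big),\qquad
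\tau_a=\operatorname{dist}\big(l_a,\operatorname{span}(l_0,\dots,l_{a-1})\big).
\]
The pair $(\bP,f)$ is called {\em regular of order $k$} if $\rho_a\tau_a>0$ for all $a\le k$. Every pair is regular of order $0$, and Lemma \ref{lgen} supplies regular pairs of any order.

Let $\hat\mu_f(\theta)=\mu(e^{\ii\theta f})$. For $\gamma\ge0$ we use the following weak Cram\'er condition (cf.\ Coelho and Parry, 1990), which is the classical one when $\gamma=0$.

\smallskip\noindent
Condition $(\mathrm C_\gamma)$: {\it there is $c>0$ such that $1-|\hat\mu_f(\theta)|\ge c|\theta|^{-\gamma}$ for $|\theta|\ge1$.}
\smallskip

Finally, let $Z$ be a standard normal variable, $\varphi$ its density, and
\[
J_k(z)=\int_{-\infty}^z(z-y)^k\varphi(y)\dd y>0 .
\]
Thus $J_0=\Phi$ and $J_1=z\Phi+\varphi$.

\begin{theorem}\label{t1}
Let $k\ge1$, let $\mu(f^{2k})<\infty$, and let $(\bP,f)$ be regular of order $k-1$. If $k\ge2$, assume also that $f$ is lattice or that $(\mathrm C_\gamma)$ holds with $\gamma(2k-3)<2$. Then, locally uniformly in $z$,
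\begin{equation}\label{emain}
\lim_{n\to\infty}(\sigma^2n)^k\,s_k(n,z)=\rho_k\tau_k\,(k-1)!\,\varphi(z)\,\frac{J_k(z)}{J_{k-1}(z)} .
\end{equation}
\end{theorem}

The limit is positive exactly when the pair is regular of order $k$. Without regularity other powers of $n$ appear. Call integers $0=a_0<\dots<a_k$ {\em adapted to $r$} if $a_0,\dots,a_{k-1}$ are precisely the indices $a<a_k$ with $\rho_a>0$. Sequences $0=b_0<\dots<b_k$ adapted to $l$ are defined in the same way through the $\tau_b$. Put
\[
W_p(z)=\det\big[\Phi^{(a_i+b_j)}(z)\big]_{0\le i,j<p},\qquad 1\le p\le k+1 .
\]

\begin{theorem}\label{t2}
Let $k\ge1$, let $\mu(f^{2m})<\infty$, and let $(a_i)_{i\le k}$, $(b_i)_{i\le k}$ be adapted sequences with $a_k,b_k\le m$. If $a_k+b_k>2$, assume also that $f$ is lattice or that $(\mathrm C_\gamma)$ holds with $\gamma(a_k+b_k-3)<2$. Then each $W_p$ has finitely many real zeros and, locally uniformly on $\{W_k\ne0\}$,
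\[
\lim_{n\to\infty}(\sigma\sqrt n)^{a_k+b_k}\,s_k(n,z)=\rho_{a_k}\tau_{b_k}\left|\frac{W_{k+1}(z)}{W_k(z)}\right| .
\]
\end{theorem}

Suppose that $f$ has all moments and is lattice or satisfies $(\mathrm C_0)$. Then Theorem \ref{t2} covers every $s_k$, each outside a finite set of $z$. It gives the exact order when $k$ is smaller than the dimensions of both $\operatorname{span}\{r_a\}$ and $\operatorname{span}\{l_a\}$. When $k$ equals the smaller dimension, $a_k$ or $b_k$ may be taken arbitrarily large, so $s_k$ and all later singular values decay faster than any power of $n$.

The case $k=1$ of Theorem \ref{t1} needs only the standing assumptions.

\begin{corollary}\label{c1}
Under $(\Psi)$ and $\mu(f^2)<\infty$, locally uniformly in $z$,
\[
s_1(n,z)=\frac{\|r_1\|\,\|l_1\|}{\sigma^2n}\,\varphi(z)\Big(z+\frac{\varphi(z)}{\Phi(z)}\Big)+o\Big(\frac1n\Big).
\]
\end{corollary}

Let $1=\varrho_0\ge\varrho_1(n,z)\ge\dots$ be the canonical correlations of $\xi_0$ and $\xi_n$ under the law $\Pro_\mu[\;\cdot\mid S_n<z\sigma\sqrt n\,]$. In particular $\varrho_1$ is their maximal correlation.

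\begin{corollary}\label{c2}
If $f$ is bounded, then $\varrho_k(n,z)=(1+o(1))\,s_k(n,z)/\Phi(z)$ for every $k$ and $z$. In particular
\[
\lim_{n\to\infty}n\varrho_1(n,z)=\frac{\|r_1\|\,\|l_1\|}{\sigma^2}\big(1-\operatorname{Var}[Z\mid Z<z]\big).
\]
\end{corollary}

Now let $\mathbb S=\{1,\dots,d\}$. Then $\bK_{n,z}$ is the matrix considered in Corollary 1 of Szewczak (2008), and Cram\'er's condition never holds. If $f$ is lattice and the pair is regular of order $d-1$, then \eqref{emain} holds for all $k\le d-1$, and the determinant of this matrix has exact order $n^{-d(d-1)/2}$. For typical $f$ the formula stops in the middle of the spectrum. In the next statement $\bP$ ranges over the strictly positive stochastic matrices and $f$ over $\mathbb R^d$, both with Lebesgue measure, and $f$ is then centred.

\begin{theorem}\label{t3}
Let $d\ge3$ and $\nu=(d+1)/2$. Almost every pair $(\bP,f)$ is regular of order $d-1$, satisfies $(\mathrm C_\gamma)$ for all $\gamma>2/(d-2)$, and has the following properties for every compact interval $I$ of positive length.
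\begin{enumerate}
\item[\rm(i)] For $1\le k<\nu$, formula \eqref{emain} holds uniformly on $I$.
\item[\rm(ii)] For $\nu\le k\le d-1$ and every $\varepsilon>0$, $\ \sup_{z\in I}s_k(n,z)=O(n^{-\nu+\varepsilon})$.
\item[\rm(iii)] For $k=\lceil\nu\rceil$, $\ \limsup_{n\to\infty}n^{\nu}\sup_{z\in I}s_k(n,z)=\infty$.
\end{enumerate}
\end{theorem}

Taking $d=2k-1$, we see that for each $k\ge2$ the bound $2$ in the condition $\gamma(2k-3)<2$ of Theorem \ref{t1} cannot be increased. For $k>\lceil\nu\rceil$ we prove only the upper bound (ii).

\section{Characteristic operator}

The letters $c,C$ denote positive constants that do not depend on $n$. The first lemma is the $L^2$ version of Nagaev's decomposition (cf.\ Lemmas 1--3 in Szewczak, 2008).

\begin{lemma}\label{lspec}
Let $\mu(f^{2m})<\infty$, $m\ge1$. There are $\delta>0$ and $\kappa<1$ such that for $|\theta|\le\delta$
\[
\hP^n(\theta)=\lambda^n(\theta)\,r(\theta)\otimes l(\theta)+\bQ_n(\theta),
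\]
where $\|\bQ_n(\theta)\|\le C\kappa^n$ and $\|\bQ_n(\theta)-\bQ_n(0)\|\le C|\theta|\kappa^n$. Moreover \eqref{etaylor} and \eqref{efirst} hold, and $\lambda(\theta)=1-\sigma^2\theta^2/2+o(\theta^2)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lspec}]
By $(\Psi)$ we have $\|\bP(ug)\|\le\beta\|u\|\|g\|$. The map $\theta\mapsto e^{\ii\theta f}\in L^2$ is $C^m$, hence $\hP(\theta)$ is $C^m$ in operator norm. Further,
\begin{equation}\label{esplit}
\bP=\alpha\bPi+(1-\alpha)\mathbf R,
\end{equation}
where $\mathbf R$ is a Markov operator preserving $\mu$. Thus $\|\bP-\bPi\|\le1-\alpha$.

Fix $\kappa\in(1-\alpha,1)$. For small $\theta$ the eigenprojection is the Cauchy integral of $(\zeta-\hP(\theta))^{-1}$ over a small circle about $1$, and $\bQ_n(\theta)$ is that of $\zeta^n(\zeta-\hP(\theta))^{-1}$ over $|\zeta|=\kappa$. The resolvent is $C^m$ in $\theta$, uniformly on these circles. This gives the bounds and \eqref{etaylor}. The coefficients are real because conjugation amounts to replacing $\theta$ by $-\theta$.

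Integrating $\bP(e^{\ii\theta f}r)=\lambda r$ against $\mu$, we get
\[
\lambda(\theta)=\hat\mu_f(\theta)+\ip{e^{\ii\theta f}-1}{r(\theta)-1}
=1-\tfrac12\theta^2\big(\mu(f^2)+2\ip f{r_1}\big)+o(\theta^2).
\]
Differentiating this eigenvalue equation and $e^{\ii\theta f}\bP^*l=\lambda l$ at zero gives $r_1=\bP f+\bP r_1$ and $l_1=f+\bP^*l_1$. The normalizations $\mu(r)=\ip lr=1$ give $\mu(r_1)=\mu(l_1)=0$. This proves \eqref{efirst}, and the bracket above equals $\sigma^2$.
\end{proof}

We decrease $\delta$ so that $|\lambda(\theta)|\le e^{-\sigma^2\theta^2/4}$ and $|\hat\mu_f(\theta)|\le e^{-c\theta^2}$ for $|\theta|\le\delta$.

\begin{lemma}\label{lgen}
Let $\bP$ be injective on $L^2$, and let $1,f,\dots,f^k$ be linearly independent elements of $L^2$. Then $(\bPi+\varepsilon(\bP-\bPi),f)$ is regular of order $k$ for all but finitely many $\varepsilon\in(0,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lgen}]
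By the Cauchy integral, $r_a$ and $l_a$ are analytic in $\varepsilon$ in a neighbourhood of $[0,1]$. So it suffices to show that the two Gram determinants are non-zero for small $\varepsilon>0$.

At $\varepsilon=0$ we have $r(\theta)=1$ and $l(\theta)=e^{\ii\theta f}/\hat\mu_f(\theta)$. The coefficient $l_a^0$ of the latter is a polynomial in $f$ of exact degree $a$, and it is centred for $a\ge1$. Hence $l_0^0,\dots,l_k^0$ are independent. The eigenvalue equation reads $r=1+\varepsilon(\bP-\bPi)(e^{\ii\theta f}r)/\lambda$, so $r_a=\varepsilon\bP l_a^0+O(\varepsilon^2)$ for $a\ge1$. The functions $1,\bP l^0_1,\dots,\bP l^0_k$ are independent because $\bP$ is injective.
\end{proof}

The next lemma says that centring at either end of the path gains a factor $n^{-1/2}$, however rough the function of $S_n$ may be. Its proof combines the splitting of Athreya and Ney (1978) and Nummelin (1978) with averaging over permutations, as in the theory of $U$-statistics. Put
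\[
|g|_n=|\mu(g)|+n^{-1/2}\|g\| .
\]
Let $U_n$ be a sum of $M=\lfloor\alpha^2n/10\rfloor$ independent variables, each distributed as $f$ under $\mu$.

\begin{lemma}\label{lblock}
For every bounded Borel function $F:\mathbb R\to\mathbb C$ and all $g,g'\in L^2$,
\[
\big|\E_\mu[g(\xi_0)F(S_n)g'(\xi_n)]\big|
\le C\,|g|_n|g'|_n\Big(\sup_{x\in\mathbb R}|\E F(x+U_n)|+e^{-cn}\sup|F|\Big),
\]
where $c$ and $C$ depend only on $\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lblock}]
We have $\E_\mu[g(\xi_0)\mid\xi_1,\dots,\xi_n]=\bP^*g(\xi_1)$ and $|\bP^*g|_n\le|g|_n$. So we may replace $g(\xi_0)$ by $g(\xi_1)$. Since $\|g\|\|g'\|\le n|g|_n|g'|_n$, we may also assume that $n$ is large.

By \eqref{esplit}, the path $(\xi_1,\dots,\xi_n)$ can be generated as follows. Cut each of the $n-1$ gaps independently with probability $\alpha$. Fill the resulting blocks $B_1,\dots,B_L$ with independent stationary $\mathbf R$-chains. Given $L$, all compositions of $n$ into $L$ lengths are equally likely. Hence, given $L$, the blocks are exchangeable.

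Put $\ell=\lfloor\alpha n/4\rfloor$. Let $\Omega_n$ be the event that $L\ge3\ell$ and that at least $M$ of the blocks $B_{\ell+1},\dots,B_{2\ell}$ have length one. The variable $L-1$ is binomial with parameters $(n-1,\alpha)$. If the cutting is continued beyond time $n$, the number of blocks of length one among those numbered $\ell+1,\dots,2\ell$ is binomial with parameters $(\ell,\alpha)$. Therefore $\Pro[\Omega_n^c]\le Ce^{-cn}$. Given the cuts, each of $\xi_1,\xi_n$ has law $\mu$. So $\Omega_n^c$ contributes at most $Ce^{-cn}\|g\|\|g'\|\sup|F|$, which has the required form after decreasing $c$.

On $\{L\ge3\ell\}$, permute the first $\ell$ blocks among themselves and the last $\ell$ blocks among themselves. This changes neither the law, nor $\Omega_n$, nor $S_n$. Consequently
\[
\E[I_{\Omega_n}\,g(\xi_1)F(S_n)g'(\xi_n)]=\E[I_{\Omega_n}\,\bar g\,F(S_n)\,\bar g'].
\]
Here $\bar g$ is the average of $g$ over the initial states of the first $\ell$ blocks, and $\bar g'$ is the average of $g'$ over the final states of the last $\ell$ blocks.

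Condition on the cuts and integrate first over the states of $M$ middle blocks of length one. The right-hand side is then bounded in modulus by $\sup_x|\E F(x+U_n)|\cdot\E[I_{\Omega_n}|\bar g||\bar g'|]$. Given the cuts, $\bar g$ and $\bar g'$ are independent, and each is an average over $\ell$ independent states with law $\mu$. So the conditional mean of $|\bar g|$ is at most $|\mu(g)|+\ell^{-1/2}\|g\|$, and likewise for $\bar g'$.
\end{proof}

Conditioning on the cuts also shows that $\operatorname{Var}_\mu S_n\ge\alpha^2(n-2)\mu(f^2)$, whence $\sigma>0$.

We now rescale. Write $N=\sigma\sqrt n$, and fix adapted sequences with $k\ge1$. Let $v_i$ be the component of $r_{a_i}$ orthogonal to all $r_a$ with $a<a_i$. The $v_i$ are mutually orthogonal, $v_0=1$ and $\|v_i\|=\rho_{a_i}$. For $i<k$ let $\bE_i$ be the orthogonal projection onto $v_i$, and put $\bE_k=\mathbf I-\sum_{i<k}\bE_i$. By \eqref{etaylor},
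\begin{equation}\label{eflag}
\bE_i\,r(\theta)=(\ii\theta)^{a_i}v_i+o(|\theta|^{a_i}),\qquad 0\le i\le k .
\end{equation}
Define $w_j$ and $\bE'_j$ in the same way from $l$, and put
\[
\bD_n=\sum_{i=0}^kN^{-a_i}\bE_i,\qquad \bD'_n=\sum_{j=0}^kN^{-b_j}\bE'_j,\qquad
\bH_z=\sum_{i,j=0}^k(-1)^{a_i+b_j}\Phi^{(a_i+b_j)}(z)\,v_i\otimes w_j .
\]
Let $Y$ be independent of the chain, with density proportional to $y^{-4}\sin^4(y/4)$. Its characteristic function $\chi$ is Lipschitz and vanishes outside $[-1,1]$. Denote by $\bK^T_{n,z}$ the operator $\bK_{n,z}$ with $S_n$ replaced by $S_n+Y/T$. The section leads up to the following result.

\begin{theorem}\label{t4}
Let $\mu(f^{2m})<\infty$ and $a_k,b_k\le m$. Suppose that either $T=\delta$, or $(\mathrm C_\gamma)$ holds and $T=n^\eta$ with $\eta>0$ and $\gamma\eta<1$. Then
\begin{gather}
\sup_z\big\|\bD_n^{-1}\bK^T_{n,z}\bD_n'^{-1}-\bH_z\big\|\to0,\label{ea}\\
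\sup_z\big|\ip g{(\bK_{n,z}-\bK^T_{n,z})g'}\big|\le\frac{C\,|g|_n|g'|_n}{T\sqrt n},\qquad g,g'\in L^2 .\label{eb}
\end{gather}
If $f$ is lattice, then \eqref{ea} holds with $\bK_{n,z}$ in place of $\bK^T_{n,z}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t4}]
Condition $(\mathrm C_\gamma)$ implies that $f$ is non-lattice, so $|\hat\mu_f|<1$ on $[\delta,1]$. By Lemma \ref{lblock} with $F(s)=e^{\ii\theta s}$, in the case $T=n^\eta$ we have
\begin{equation}\label{efar}
|\hat\mu_f(\theta)|^M+\|\hP^n(\theta)\|\le C\exp(-cn^{1-\gamma\eta}),\qquad\delta<|\theta|\le T .
\end{equation}
For $T=\delta$ this range is empty.

To prove \eqref{eb}, apply Lemma \ref{lblock} to $F(s)=I_{[s<zN]}-\Pro[s+Y/T<zN]$. We have $|F(s)|\le C(1+T|s-zN|)^{-3}$. Summing over intervals of length $1/T$ and using Esseen's concentration inequality (Petrov, 1995, Chapter 1), we obtain
\[
\sup_x\E|F(x+U_n)|\le C\sup_x\Pro\Big[x\le U_n\le x+\frac1T\Big]
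\le\frac CT\int_{-T}^T|\hat\mu_f(\theta)|^M\dd\theta\le\frac C{T\sqrt n}.
\]

We turn to \eqref{ea}. By the inversion formula,
\begin{equation}\label{einv}
\bK^T_{n,z}-\Phi(z)\bP^n=-\frac1{2\pi}\int e^{-\ii uz}
\Big[\chi\Big(\frac u{NT}\Big)\hP^n\Big(\frac uN\Big)-e^{-u^2/2}\bP^n\Big]\frac{\mathrm du}{\ii u}.
\end{equation}
Multiply by $\bD_n^{-1}$ on the left and by $\bD_n'^{-1}$ on the right. For large $n$ each factor has norm at most $N^m$. Hence $\bD_n^{-1}\bP^n\bD_n'^{-1}\to\bPi$ and, by \eqref{efar}, the range $|u|>\delta N$ contributes $o(1)$.

For $|u|\le\delta N$ use Lemma \ref{lspec}. The terms with $\bQ_n$ contribute $O(N^{2m}\kappa^n\min(1,|u|))$ to the rescaled bracket, so their contribution to the integral tends to zero. What remains of the bracket is
\begin{equation}\label{ebr}
\chi\Big(\frac u{NT}\Big)\lambda^n\Big(\frac uN\Big)\,x_n(u)\otimes y_n(u)-e^{-u^2/2}\bPi,
\end{equation}
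where $x_n(u)=\bD_n^{-1}r(u/N)$ and $y_n(u)=\bD_n'^{-1}l(u/N)$. By \eqref{eflag} and \eqref{etaylor},
\[
x_n(u)\to\sum_{i=0}^k(\ii u)^{a_i}v_i,\qquad \|x_n(u)-1\|\le C|u|(1+|u|)^{m-1},
\]
and similarly for $y_n$. Also $\lambda^n(u/N)\to e^{-u^2/2}$, with $|\lambda^n(u/N)|\le e^{-u^2/4}$ and $|\lambda^n(u/N)-1|\le Cu^2$. So the norm of \eqref{ebr} is at most $C|u|(1+|u|)^{2m}e^{-u^2/4}$. Dominated convergence applies, uniformly in $z$. Since
\[
-\frac1{2\pi}\int e^{-\ii uz-u^2/2}(\ii u)^{p-1}\dd u=(-1)^p\Phi^{(p)}(z),\qquad p\ge1,
\]
the limit is $\bH_z$.

Finally, let $f$ be lattice with maximal span $h$; we may assume $\delta<\pi/h$. Moving $z$ by $O(1/N)$ without changing $\bK_{n,z}$, we place $zN$ midway between two neighbouring points of the lattice that carries $S_n$. This is harmless because $\bH_z$ is uniformly continuous. Put $\chi_h(\theta)=\frac{\theta h/2}{\sin(\theta h/2)}$ for $|\theta|\le\pi/h$, and $\chi_h(\theta)=0$ otherwise. Integration of the Dirichlet kernel gives
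\[
I_{[s<0]}=\frac12-\frac1{2\pi}\int\chi_h(\theta)\frac{\sin\theta s}{\theta}\dd\theta,\qquad s\in h\big(\mathbb Z+\tfrac12\big).
\]
Hence \eqref{einv} holds for $\bK_{n,z}$, with $\chi_h(u/N)$ in place of $\chi(u/(NT))$. By Lemma \ref{lblock}, $\|\hP^n(\theta)\|\le Ce^{-cn}$ for $\delta\le|\theta|\le\pi/h$. The rest of the argument is unchanged.
\end{proof}

The last lemma deals with the minors of $\bH_z$. It uses classical manipulations with Hermite and Schur polynomials.

\begin{lemma}\label{ldet}
Each $W_p$ has finitely many real zeros. If $a_i=b_i=i$, then
\begin{equation}\label{ehankel}
W_{p+1}(z)=(-1)^{p(p+1)/2}\,\varphi^p(z)\,J_p(z)\prod_{j=0}^{p-1}j!,\qquad p\ge0 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ldet}]
Let $a_i=b_i=i$. By the Leibniz formula, the matrix
\[
M_{ij}=\frac{\partial^j}{\partial u^j}\Big[e^{uz+u^2/2}\,\Phi^{(i)}(z+u)\Big]_{u=0},\qquad0\le i,j\le p,
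\]
arises from $[\Phi^{(i+j)}(z)]$ by unitriangular column operations. For $i=0$ the bracket equals $\int_{-\infty}^ze^{u(z-y)}\varphi(y)\dd y$, so $M_{0j}=J_j(z)$. For $i\ge1$ it is a polynomial in $u$ with leading term $\varphi(z)(-u)^{i-1}$. Thus $M_{ij}=0$ for $j\ge i\ge1$, and $M_{i,i-1}=(-1)^{i-1}(i-1)!\,\varphi(z)$. Expansion along the last column gives \eqref{ehankel}.

In general $W_1=\Phi>0$, so let $p\ge2$. Every entry of $W_p$ except the one with $i=j=0$ is a polynomial times $\varphi$. Hence $W_p=\varphi^{p-1}(A\Phi+B\varphi)$ with polynomials $A$ and $B$. Since $\varphi^{(j)}(z)=\varphi(z)\E(\ii Z-z)^j$, Andr\'eief's identity gives
\[
A(z)=\frac1{(p-1)!}\,\E\Big[\det\big(\zeta_s^{a_i-1}\big)_{1\le i,s<p}\,\det\big(\zeta_s^{b_j}\big)_{1\le j,s<p}\Big],\qquad\zeta_s=\ii Z_s-z,
\]
where the $Z_s$ are independent copies of $Z$. Each determinant is $\prod_{s<t}(\zeta_t-\zeta_s)$ times a Schur polynomial, which is homogeneous and positive at $(1,\dots,1)$. So the top coefficient of $A$ is a non-zero multiple of $\E\prod_{s<t}(Z_t-Z_s)^2$, and $A\not\equiv0$.

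The meromorphic function $\Phi+\varphi B/A$ has limits $0$ and $1$ at $\mp\infty$, so it is not constant. Its derivative is therefore $\varphi$ times a non-zero rational function. By Rolle's theorem $\Phi+\varphi B/A$ has finitely many real zeros, and so has $W_p$.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
Put $\bX_{n,z}=\bD_n^{-1}\bK_{n,z}\bD_n'^{-1}$. We claim that
\begin{equation}\label{eX}
\sup_z\|\bX_{n,z}-\bH_z\|\to0 .
\end{equation}
For lattice $f$ this is part of Theorem \ref{t4}. In the other cases note that $\mu(\bD_n^{-1}g)=\mu(g)$, so $|\bD_n^{-1}g|_n\le Cn^{(a_k-1)/2}\|g\|$. By \eqref{eb},
\[
\big\|\bD_n^{-1}(\bK_{n,z}-\bK_{n,z}^T)\bD_n'^{-1}\big\|\le C\,n^{(a_k+b_k-3)/2}\,T^{-1}.
\]
If $a_k+b_k=2$, take $T=\delta$. Otherwise take $T=n^\eta$ with $\eta>(a_k+b_k-3)/2$ and $\gamma\eta<1$, as the hypothesis allows. Then \eqref{eX} follows from \eqref{ea}.

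Let $1\le p\le k+1$. The product $s_0\cdots s_{p-1}$ is the norm of the exterior power
\[
\wedge^p\bK_{n,z}=(\wedge^p\bD_n)(\wedge^p\bX_{n,z})(\wedge^p\bD'_n).
\]
Since $\bE_0,\dots,\bE_{k-1}$ have rank one, $N^{a_0+\dots+a_{p-1}}\wedge^p\bD_n$ converges in norm to the orthogonal projection onto $v_0\wedge\dots\wedge v_{p-2}\wedge\bE_{p-1}L^2$. This projection fixes $v_0\wedge\dots\wedge v_{p-1}$ and annihilates the wedge product of any other set of $p$ vectors $v_i$. The same is true for $\bD'_n$ and the $w_j$. So the two projections retain only the leading $p\times p$ minor of $\bH_z$, and \eqref{eX} yields, uniformly in $z\in\mathbb R$,
\begin{equation}\label{eprod}
\prod_{i<p}N^{a_i+b_i}s_i(n,z)\to|W_p(z)|\prod_{i<p}\rho_{a_i}\tau_{b_i}.
\end{equation}
Divide the case $p=k+1$ by the case $p=k$. Together with Lemma \ref{ldet}, this proves Theorem \ref{t2}.

If the pair is regular of order $k-1$, the sequences $a_i=b_i=i$ are adapted. By \eqref{ehankel}, $W_k$ has no zeros and $|W_{k+1}/W_k|=(k-1)!\,\varphi J_k/J_{k-1}$. This proves Theorem \ref{t1}.
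\end{proof}

\begin{proof}[Proof of Corollaries \ref{c1} and \ref{c2}]
The functions $r_1$ and $l_1$ are centred, so $\rho_1=\|r_1\|$ and $\tau_1=\|l_1\|$. This gives Corollary \ref{c1}.

The canonical correlations are the singular values of $u^{-1/2}\bK_{n,z}v^{-1/2}$, where $u=\bK_{n,z}1$ and $v=\bK_{n,z}^*1$ act by multiplication. It suffices to show that $u,v\to\Phi(z)$ in $L^\infty$. Put $z_\pm=(zN\pm\sup|f|)/(\sigma\sqrt{n-1})$. Removing the first or the last summand of $S_n$, we get
\[
\bP\bK_{n-1,z_-}1\le u\le\bP\bK_{n-1,z_+}1,\qquad
\bP^*\bK^*_{n-1,z_-}1\le v\le\bP^*\bK^*_{n-1,z_+}1 .
\]
By \eqref{eX} with $k=a_1=b_1=1$, we have $\|\bK_{n-1,z_\pm}-\Phi(z)\bPi\|\to0$. Since $\bP$ and $\bP^*$ are bounded from $L^2$ to $L^\infty$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
{\em The set of full measure.} The Gram determinants of $r_0,\dots,r_{d-1}$ and of $l_0,\dots,l_{d-1}$ are real analytic on the connected set of pairs $(\bP,f)$. They do not vanish identically, by Lemma \ref{lgen} applied to $(\mathbf I+\bPi)/2$ and an injective $f$. So for almost every pair we have regularity of order $d-1$, $\det\bP\ne0$ and $f(1)\ne f(2)$. Put
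\[
\omega_x=\frac{f(x)-f(1)}{f(2)-f(1)},\qquad x=3,\dots,d .
\]
We use two properties of almost every $\omega\in\mathbb R^{d-2}$. First, by the Borel--Cantelli lemma, for every $\varepsilon>0$ there is $c>0$ with
\begin{equation}\label{edio}
\max_x\operatorname{dist}(q\omega_x,\mathbb Z)\ge c\,q^{-1/(d-2)-\varepsilon},\qquad q=1,2,\dots
\end{equation}
Second, a theorem of Schmidt (1960) gives the following. For fixed $c_3,\dots,c_d>0$ and almost every $\omega$, the number of $q\le Q$ whose fractional parts satisfy $\{q\omega_x\}<c_xq^{-1/(d-2)}$ for all $x$ is asymptotic to $c_3\cdots c_d\ln Q$. By inclusion and exclusion, for almost every $\omega$,
\begin{equation}\label{eschmidt}
\big(q^{1/(d-2)}\{q\omega_x\}\big)_{x\ge3}\ \text{ visits each rational box in }(0,\infty)^{d-2}\text{ for infinitely many }q .
\end{equation}
Fix a pair with all these properties.

\smallskip
{\em Part (i).} Write $\theta(f(2)-f(1))=2\pi s$. Then
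\[
1-|\hat\mu_f(\theta)|^2=\sum_{x,y}\mu_x\mu_y\big(1-\cos\theta(f(x)-f(y))\big)
\ge c\Big(\operatorname{dist}(s,\mathbb Z)+\max_x\operatorname{dist}(s\omega_x,\mathbb Z)\Big)^2 .
\]
If $q$ is the integer nearest to $|s|$, the last bracket is at least $c\max_x\operatorname{dist}(q\omega_x,\mathbb Z)$. So \eqref{edio} gives the bound in $(\mathrm C_\gamma)$ for large $|\theta|$, for every $\gamma>2/(d-2)$. In particular $f$ is non-lattice, and the bound extends to all $|\theta|\ge1$. Since $k<\nu$ means $2k-3<d-2$, Theorem \ref{t1} gives (i).

\smallskip
{\em Part (ii).} From now on $k=\lceil\nu\rceil$, so that $2\le k\le d-1$ and $\nu\le k\le\nu+\frac12$. It suffices to prove (ii) for this $k$. By \eqref{eprod}, applied with $k-1$ in place of $k$, we have on $I$ for large $n$
\begin{equation}\label{eupper}
cN^{-k(k-1)}\le s_0\cdots s_{k-1}\le CN^{-k(k-1)} .
\end{equation}
Take $a_i=b_i=i$, $e_i=v_i/\rho_i$ and $e'_i=w_i/\tau_i$ for $i\le k$. Define $\tilde\bD_n,\tilde\bD'_n$ like $\bD_n,\bD'_n$, with the last weight $N^{-k}$ replaced by $N^{-\nu}$. Put
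\[
\tilde\bX=\tilde\bD_n^{-1}\bK_{n,z}\tilde\bD_n'^{-1},\qquad x_{ij}=\ip{e_i}{\tilde\bX e'_j}.
\]

Apply Theorem \ref{t4} with $T=n^{\nu-3/2-\varepsilon}$, where $0<\varepsilon<1/4$. This is allowed because $\nu-3/2=(d-2)/2$. By \eqref{ea} and $\nu\le k$, the operator $\tilde\bD_n^{-1}\bK^T_{n,z}\tilde\bD_n'^{-1}$ stays bounded, and its entries with $i,j<k$ converge to those of $\bH_z$. In \eqref{eb} we have $T\sqrt n=n^{\nu-1-\varepsilon}$, while
\[
|\tilde\bD_n^{-1}g|_n\le Cn^{(\nu-1)/2}\|g\|,\qquad
|\tilde\bD_n^{-1}e_i|_n\le Cn^{(k-2)/2}\le Cn^{(\nu-1)/2-1/4}\quad(i<k),
\]
and likewise for $\tilde\bD'_n$. Hence, uniformly on $I$ and for large $n$:
\begin{itemize}
\item $\|\tilde\bX\|\le Cn^\varepsilon$;
\item all $x_{ij}$ other than $x_{kk}$ are bounded;
\item $|\det(x_{ij})_{i,j<k}|\ge c$.
\end{itemize}
The first of these gives $s_0\cdots s_k=\|\wedge^{k+1}\bK_{n,z}\|\le CN^{-k(k-1)-2\nu}n^{(k+1)\varepsilon}$. With \eqref{eupper} this proves (ii).

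\smallskip
{\em Part (iii).} The other two facts give
\[
s_0\cdots s_k\ge\big|\det(\ip{e_i}{\bK_{n,z}e'_j})_{i,j\le k}\big|\ge N^{-k(k-1)-2\nu}\,(c|x_{kk}|-C).
\]
Write $e=e_k$, $e'=e'_k$ and $G_n(z)=\ip e{\bK_{n,z}e'}=N^{-2\nu}x_{kk}$. By \eqref{eupper}, $s_k\ge c|G_n|-Cn^{-\nu}$ on $I$. It remains to show that
\begin{equation}\label{egoal}
\limsup_{n\to\infty}\,n^\nu\sup_I|G_n|=\infty .
\end{equation}
We do so by computing a Fourier coefficient of $G_n$ at a resonant frequency.

For a centred real function $t$ on $\mathbb S$ put $\mathbf At=\sum_{j\ge1}\bP^jt$, $\mathbf Bt=\sum_{j\ge0}\bP^{*j}t$, and
\[
V(t)=\mu(t^2)+2\ip t{\mathbf At},\qquad \Lambda(t)=\ip e{\mathbf At}\ip{e'}{\mathbf Bt}.
\]
The matrix $\bP e^{\ii t}$ is analytic in $t$. As in Lemma \ref{lspec}, for small $t$ its leading eigenvalue is $1-V(t)/2+O(\|t\|^3)$, with right and left eigenvectors $1+\ii\mathbf At+O(\|t\|^2)$ and $1+\ii\mathbf Bt+O(\|t\|^2)$. Since $e$ and $e'$ are centred,
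\begin{equation}\label{eres}
\sqrt n\,t_n\to t\quad\text{implies}\quad n\ip e{(\bP e^{\ii t_n})^ne'}\to-\Lambda(t)e^{-V(t)/2}.
\end{equation}

The operators $\mathbf A$ and $\mathbf B$ are invertible on centred functions, so both factors of $\Lambda$ are non-zero linear forms. Both vanish at $f$, because $k\ge2$ gives $e\perp r_1$ and $e'\perp l_1$. Modulo $f$, every centred function has the form $y-\mu(y)$ with $y(1)=y(2)=0$. We can therefore fix such a $y$, with $y(x)>0$ for $x\ge3$, for which $t_*=2\pi(y-\mu(y))$ satisfies $\Lambda(t_*)\ne0$.

By \eqref{eschmidt} there are $\varepsilon_j\downarrow0$ and integers $q_j\to\infty$ such that $\varepsilon_j^{-1}q_j^{1/(d-2)}\{q_j\omega_x\}\to y(x)$ for $x\ge3$. We pass to the subsequence
\[
n=\big\lceil\varepsilon_j^{-2}q_j^{2/(d-2)}\big\rceil,\qquad\theta=\frac{2\pi q_j}{f(2)-f(1)},\qquad\Theta=\theta N .
\]
Along it $e^{\ii\theta f}=\zeta_ne^{\ii t_n}$, where $\zeta_n$ is a constant of modulus one, $t_n$ is centred, and $\sqrt n\,t_n\to t_*$. Moreover $q_j=o(n^{(d-2)/2})$, so that
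\begin{equation}\label{etheta}
|\Theta|\to\infty,\qquad n|\Theta|=o(n^\nu).
\end{equation}

Let $\psi(s)=\int\tilde\psi(u)e^{\ii us}\dd u$ be a smooth complex function supported in $I$. By Fubini's theorem,
\[
\int\psi(z)e^{\ii\Theta z}G_n(z)\dd z=\E_\mu\big[e(\xi_0)F(S_n/N)e'(\xi_n)\big],\qquad
F(s)=\int_s^\infty\psi(z)e^{\ii\Theta z}\dd z .
\]
Two integrations by parts give $F(s)=\ii\Theta^{-1}\psi(s)e^{\ii\Theta s}+O(\Theta^{-2})$, uniformly in $s$. By Lemma \ref{lblock} the error term contributes $O(\Theta^{-2}n^{-1})$. Therefore
\[
n\Theta\int\psi(z)e^{\ii\Theta z}G_n(z)\dd z=\ii\int\tilde\psi(u)\,n\ip e{\hP^n(\theta+u/N)e'}\dd u+o(1).
\]
Again by Lemma \ref{lblock}, the factor $n\ip e{\hP^n(\theta+u/N)e'}$ is bounded uniformly in $u$ and $n$. Also $\hP(\theta+u/N)=\zeta_n\bP e^{\ii(t_n+uf/N)}$ and $\Lambda(t_*+uf/\sigma)=\Lambda(t_*)$. By \eqref{eres} and dominated convergence, the modulus of the right-hand side tends to
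\[
|\Lambda(t_*)|\,\Big|\int\tilde\psi(u)\,e^{-V(t_*+uf/\sigma)/2}\dd u\Big| .
\]
Since $V(f)=\sigma^2$, we have $V(t_*+uf/\sigma)=(u+u_1)^2+u_2$ for some real $u_1,u_2$. The last integral thus equals $e^{-u_2/2}\int\psi(z)e^{\ii u_1z}\varphi(z)\dd z$, which is non-zero for a suitable $\psi$. Hence $\sup_I|G_n|\ge c/(n|\Theta|)$ along the subsequence, and \eqref{etheta} gives \eqref{egoal}.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Athreya, K.B., Ney, P., 1978. A new approach to the limit theory of recurrent Markov chains. Trans. Amer. Math. Soc. 245, 493--501.

Barthelm\'e, S., Usevich, K., 2021. Spectral properties of kernel matrices in the flat limit. SIAM J. Matrix Anal. Appl. 42, 17--57.

Coelho, Z., Parry, W., 1990. Central limit asymptotics for shifts of finite type. Israel J. Math. 69, 235--249.

Dolgopyat, D., Fernando, K., 2023. An error term in the central limit theorem for sums of discrete random variables. Int. Math. Res. Not. 2023, no. 21.

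Dolgopyat, D., Hafouta, Y., 2023. A Berry--Esseen theorem and Edgeworth expansions for uniformly elliptic inhomogeneous Markov chains. Probab. Theory Related Fields 186, 439--476.

Fernando, K., Liverani, C., 2021. Edgeworth expansions for weakly dependent random variables. Ann. Inst. Henri Poincar\'e Probab. Stat. 57, 469--505. Theorem numbers refer to arXiv:1803.07667.

Hafouta, Y., Pathirana, L., Williams, B., 2026. Local limit theorems and Edgeworth expansions for some classes of inhomogeneous Markov chains. arXiv:2611.20233.

Herv\'e, L., P\`ene, F., 2010. The Nagaev--Guivarc'h method via the Keller--Liverani theorem. Bull. Soc. Math. France 138, 415--489.

Nagaev, S.V., 1957. Some limit theorems for stationary Markov chains. Teor. Veroyatnost. i Primenen. 2, 389--416.

Nagaev, S.V., 1961. More exact statements of limit theorems for homogeneous Markov chains. Teor. Veroyatnost. i Primenen. 6, 67--86.

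Nummelin, E., 1978. A splitting technique for Harris recurrent Markov chains. Z. Wahrsch. Verw. Gebiete 43, 309--318.

Petrov, V.V., 1995. Limit Theorems of Probability Theory. Oxford Studies in Probability 4, Oxford.

Schmidt, W.M., 1960. A metrical theorem in diophantine approximation. Canad. J. Math. 12, 619--631.

Szewczak, Z.S., 2008. Edgeworth expansions in operator form. Statist. Probab. Lett. 78, 1583--1592.

Usevich, K., Barthelm\'e, S., 2024. Computing asymptotic eigenvectors and eigenvalues of perturbed symmetric matrices. arXiv:2407.17047.

\endgroup
\end{document}
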